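# New Classes, Frozen Models: When Cross-Modal Transfer Stops Depending on the Size of the Backbone

Claude

*Autonomous unpublished manuscript*

## Abstract

Image2Point explains transfer from images to point-clouds by a bound with two main terms: the neural collapse of a frozen backbone, and the Rademacher complexity of training an adaptor through it. The second term can grow with the backbone even when only two parameters are trained. We study when this dependence can be removed.

Consider binary tasks, inputs in $\mathbb R^d$, $n$ labels per class, and a piecewise polynomial model, such as a ReLU network, with $N$ trainable parameters. Suppose that the classes are drawn independently from an atomless distribution and that some adaptor collapses them exactly. We prove that error $O(N\log d/n)$ is then achievable **for every such backbone, regardless of its depth, width, weights and feature dimension**. The learner sees only the two classes of its task. It is improper, and we make no claim of efficiency.

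For ReLU backbones of depth $L$ and width $w\gtrsim d$ behind a square linear adaptor, we show that this rate is optimal. We also show that, for fixed $N,d,n$, it persists when the residual variance and the probability of drawing the same class twice are below $w^{-AL}$, for a constant $A$. If either is allowed to be $w^{-NL/n}$, every learner has constant worst-case error.

## 1 Introduction

Xu et al. [1] showed that a frozen image network can classify point-clouds after a small number of parameters around it are trained. In their theoretical model, classes are drawn independently from a distribution over classes, and an unknown adaptor translates the target modality into the source modality. Their Theorem 1 bounds the target error by

$$16V+2\,\mathbb E[\mathrm{Rad}(\mathcal H_f)]+O\big(\sqrt{\log n/n}\big).$$

Here $V$ is the expected class-distance normalized variance (CDNV), and $\mathcal H_f$ contains the classifiers obtained by placing an adaptor before the frozen model $f$ and a linear head after it.

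The discussion in [1] expects the complexity term to depend only on the trainable parameters. In general it does not. A frozen ReLU network of depth $L$ and width $w$ can read about $L\log w$ bits from each parameter [6]. This suggests that about $NL\log w$ labels are the unavoidable price of an $N$-parameter adaptor.

However, that reasoning ignores one assumption of the model: the two classes are drawn *independently*. When there are many classes, the feature of the first class cannot be guessed from samples of the second. We ask whether a learner that only ever sees these two classes can exploit this fact.

It can. Let $\alpha$ be the probability of drawing the same class twice, and let $\gamma$ be an upper bound on $V+\alpha$.

**(1) The backbone can be removed from the complexity term.** For piecewise polynomial models, we obtain error $O(N\log d/n)$ plus a term that vanishes as $\gamma\to0$ (Theorem 1). Uniform convergence over $\mathcal H_f$ cannot give this result.

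**(2) The rate is optimal, and very strong collapse is necessary.** For $3\le N\le d^2$ and $w\gtrsim d$, we construct a ReLU backbone on which every learner has error

$$\Omega\left(\min\left\{1,\ \frac{N\log d}{n}\Big(1+\frac{L\log w}{\log(d/\gamma)}\Big)\right\}\right)$$

(Theorem 2). For fixed $N,d,n$, the two results place the transition at $\log(1/\gamma)=\Theta(L\log w)$ (Corollary 3).

## 2 Related Work

### 2.1 Neural Collapse

**Neural collapse** [2] is the concentration of features around their class means. Galanti, György and Hutter [3] introduced the CDNV and the model of random classes that we use, and bounded the few-shot error by the CDNV. Luthra, Salunkhe and Galanti [4] gave a directional version with an optimal leading constant. In these results the feature map is known at transfer time. The extension to an unknown adaptor is due to [1].

### 2.2 Learning Through Frozen Models

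**Capacity bounds** for ReLU networks follow from counting regions layer by layer, and the lower bounds use bit extraction [5, 6]. We borrow bit extraction in Theorem 2.

For **model reprogramming**, Ye, Chen and Liu [7] prove a sample bound whose input-side term is $\tilde O(NL/\varepsilon^2)$ for additive prompts and ReLU sources. They also give a minimax lower bound on an explicit family. Fukuchi, Hataya and Matsui [8] obtain rates governed by the adaptor, assuming that the frozen part after it is Hölder continuous. These works do not assume random classes. With that assumption and sufficiently strong collapse, our bound has no factor of depth and no continuity constant. We know of no earlier bound of this kind.

### 2.3 Related Techniques

Our learner uses the **one-inclusion graph** [9] in the way it is used for partial concept classes [10].

The central argument is inspired by the trade-off between key storage and message length in **broadcast encryption** [11, 12, 13]. Samples play the role of users' keys, the adaptor is the broadcast, and the class feature is the secret. We use no theorem from that literature.

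Lemma 1 is in the spirit of the semialgebraic Sard theorem for generalized critical values [14], and Lemma 2 adapts a sampling argument familiar from matroids [15]. Our lower bound hides a label among random coordinates, as in the study of coordinate projections in [16], and combines this with one-time pads.

## 3 Problem Setup

**The model.** Write $F_\theta=f\circ g_\theta:\mathbb R^d\to\mathbb R^p$, where $f$ is frozen and $\theta\in\mathbb R^N$. We call $F$ *$(R,\delta)$-piecewise polynomial* if it is Borel and there is a list of $R$ polynomial maps of degree at most $\delta$ in $(\theta,x)$ such that, at every point, $F_\theta(x)$ equals one of them.

Suppose that $g_\theta$ is a $d\times d$ matrix with $N$ trainable entries, and that $f$ is a ReLU network with at most $L$ hidden layers of width at most $w$. Each layer splits a linear region into at most $\sum_{i\le d}\binom wi\le(w+1)^d$ regions, so we can take

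$$\delta=2,\qquad R\le(w+1)^{dL}.\tag{1}$$

The definition also covers convolutions, residual connections, max pooling, and trainable scales and shifts inside the network.

**The target task.** A class is a distribution on $\mathbb R^d$, and $\mathcal D$ is a distribution over classes. A task consists of independent draws $P_1,P_2\sim\mathcal D$, conditioned on $P_1\ne P_2$. We write

$$\alpha(\mathcal D)=\mathbb P[P_1=P_2]<1$$

for the collision probability before conditioning. It is $1/\ell$ for $\ell$ equally likely classes and $0$ for an atomless $\mathcal D$.

**Neural collapse.** For a feature map $q$, let $\mu_q(P)=\mathbb E_{x\sim P}\,q(x)$ and $\mathrm{Var}_q(P)=\mathbb E_{x\sim P}\|q(x)-\mu_q(P)\|^2$. Define

$$V_q(P_1,P_2)=\frac{\mathrm{Var}_q(P_1)+\mathrm{Var}_q(P_2)}{2\|\mu_q(P_1)-\mu_q(P_2)\|^2},\qquad V(\mathcal D)=\inf_\theta\ \mathbb E_{P_1\ne P_2}\,V_{F_\theta}(P_1,P_2).$$

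The ratio is infinite if the means coincide or a second moment is infinite. In Case 1 of [1], some adaptor reproduces the source features exactly. Thus $V(\mathcal D)$ is at most the expected source CDNV used there.

**Evaluation process.** A learner $\mathcal A$ knows $F$ and receives $n$ labeled samples from each of $P_1,P_2$. It may be randomized and may output any classifier. We denote by $\mathrm{Err}_n(\mathcal A,\mathcal D)$ its probability of misclassifying a fresh sample whose class is a fair coin. The probability includes the draw of the task.

**Notation.** Logarithms are to base two, $[s]=\{1,\dots,s\}$, and $\partial_\xi$ is the derivative in direction $\xi$. We use the following standard facts.

- *Semialgebraic geometry* [17]. First-order conditions over the reals define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic choice function. In a semialgebraic family of functions of one variable, after boundedly many points are deleted, each function is analytic on boundedly many open intervals. On each interval it satisfies a nonzero polynomial equation of bounded degree.
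- *Bloch's theorem* [18]. If $h$ is holomorphic on a disc of radius $\rho$ centered at $v$, its image contains a disc of any radius less than $\rho|h'(v)|/72$.
- *One-inclusion graphs* [9]. Take a family of subsets of a finite set, with VC dimension at most $D$, and join two members if they differ in one point. This graph has an orientation with all out-degrees at most $D$.

## 4 Theoretical Results

### 4.1 Can the backbone be removed from the complexity term?

We begin with an example showing that uniform convergence cannot remove it. Let $N=d=2$ and $g_\theta(x)=(\theta_1x_1,\theta_2x_2)$. Let $f(z)=z_1+\psi(z_2)$, where $\psi$ is continuous, piecewise linear, and equal to $\lfloor z_2\rfloor\bmod2$ on the multiples of $2^{-K}$ in $[0,2^K]$. A class is indexed by a uniform $v\in[0,1]$, and its samples are $(v,2^j)$ with $j$ uniform in $[K]$.

The choice $\theta=(1,0)$ shows that $V=\alpha=0$. With probability at least $1-2n^2/K$, all training indices $j$ are distinct. We can then set $\theta_1=0$ and write any labeling into the binary digits of $\theta_2$, so the sample is shattered. In particular, some adaptor has zero training error, zero empirical CDNV, and test error $1/2$.

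Nevertheless, the following holds for every piecewise polynomial model.

**Theorem 1.** *Let $F$ be $(R,\delta)$-piecewise polynomial, and let*

$$s=16(N+1)\big(\lceil2\log(d+1)\rceil+1\big).$$

*There is a learner $\mathcal A$ such that, for every $n\ge1$ and every $\mathcal D$,*

$$\mathrm{Err}_n(\mathcal A,\mathcal D)\le\frac{s}{n+1}+C\,\big(R(n+2)\big)^{s(d+1)}\big(V(\mathcal D)+\alpha(\mathcal D)\big)^{1/4},$$

*where $C$ depends only on $N,d,\delta$. In particular, if $V(\mathcal D)=\alpha(\mathcal D)=0$, the error is at most*

$$\frac{32(N+1)\log(2d+2)}{n+1}.$$

The first term involves only the number of trainable parameters and the input dimension. The size of the backbone appears only in the coefficient of $(V+\alpha)^{1/4}$. Neither term depends on the magnitude of the weights or on $p$.

**Theoretical idea.** From a parameter $\theta$ and the samples of the second class, we compute a finite set of *landmarks*, which are guesses for the feature of the first class. By independence, the true feature is far from all of them. We therefore keep only those labelings in which, for some $\theta$, the first class collapses away from the landmarks.

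For a suitable choice of landmarks, being far from them allows an infinitesimal motion of the first class that changes its feature, fixes the second class, and nearly preserves the collapse of other labelings. If too many points were shattered, we would obtain $d+1$ linearly independent motions of a single point of $\mathbb R^d$.

The first lemma supplies the landmarks and the motions.

**Lemma 1.** *For all positive integers $a,k,\delta$ there is $c_0\ge1$ with the following property. Given polynomials $y,z_1,\dots,z_k$ on $\mathbb R^a$ of degree at most $\delta$, there is a nonempty $E\subset\mathbb R$ with $|E|\le c_0$ such that every $t\in\mathbb R^a$ has a direction $\xi$ satisfying*

$$\partial_\xi y(t)=\mathrm{dist}(y(t),E),\qquad|\partial_\xi z_j(t)|\le c_0|z_j(t)|\quad(j\in[k]).$$

*The set $E$ can be chosen semialgebraically in the coefficients.*

*Proof.* *Step 1: one variable.* Let $z$ range over a fixed semialgebraic family of functions of one real variable. We claim that there are a constant $c$ and nonempty sets $E_z$ of bounded size such that $z$ is differentiable at every $v\notin E_z$ in its domain, and

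$$|z'(v)|\,\mathrm{dist}(v,E_z)\le c|z(v)|.\tag{2}$$

Delete boundedly many points, so that on each remaining interval $z$ is analytic and satisfies $P(v,z(v))=0$ with $P\neq0$ of bounded degree. Put these points and $0$ into $E_z$. By analyticity, we may take $P$ irreducible over $\mathbb C$.

On an interval where $z$ is constant, (2) is trivial. On any other interval, irreducibility gives $P(\cdot,\zeta)\not\equiv0$ for all $\zeta\in\mathbb C$. Add to $E_z$ the real parts of the complex roots of three nonzero polynomials: $P(\cdot,0)$, and the leading coefficient and discriminant of $P$ in its second variable.

Let $\rho=\mathrm{dist}(v,E_z)>0$. The complex disc of radius $\rho$ about $v$ contains none of these roots. Hence the germ of $z$ at $v$ extends holomorphically to this disc, has no zero there, and takes each value at most $\deg P$ times.

The image of a holomorphic branch of $\ln z$ therefore contains no disc of radius greater than $\pi\deg P$. Indeed, such a disc contains $\deg P+1$ points differing by multiples of $2\pi i$. Bloch's theorem now gives $\rho|z'(v)/z(v)|\le72\pi\deg P$, which proves (2).

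*Step 2: reduction to one variable.* Define

$$\Lambda(t)=\inf\{\lambda\ge0:\ \exists\xi,\ \partial_\xi y(t)=1,\ |\partial_\xi z_j(t)|\le\lambda|z_j(t)|\text{ for all }j\},$$

with $\inf\emptyset=\infty$. For $v\in y(\mathbb R^a)$, let $\Lambda^*(v)=\sup_{y(t)=v}\Lambda(t)$. For $H>0$, choose $t_H(v)$ such that

$$y(t_H(v))=v,\qquad\Lambda(t_H(v))\ge\tfrac12\min\{\Lambda^*(v),H\}.$$

Make this choice semialgebraic jointly in $v$, $H$ and the coefficients.

Apply Step 1 to the coordinates of $t_H$ and to the functions $z_j\circ t_H$, and let $E_H$ be the union of the resulting sets. Its size and the constant $c$ are bounded in terms of $a,k,\delta$. For $v\notin E_H$, the direction $\xi=t_H'(v)$ shows that $\Lambda(t_H(v))\le c/\mathrm{dist}(v,E_H)$. Hence, for all $v\in y(\mathbb R^a)$,

$$\min\{\Lambda^*(v),H\}\,\mathrm{dist}(v,E_H)\le2c.$$

Take a sequence $H\to\infty$ along which $|E_H|$ is constant and the ordered elements of $E_H$ converge in $[-\infty,\infty]$. Let $E\ni0$ be the set of finite limits. Then $\Lambda^*(v)\le2c/\mathrm{dist}(v,E)$ for $v\notin E$.

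If $y(t)\notin E$, take a direction for $\lambda=3c/\mathrm{dist}(y(t),E)$ and multiply it by $\mathrm{dist}(y(t),E)$. If $y(t)\in E$, take $\xi=0$. Finally, the required property of $E$ is first-order in its elements and the coefficients, so semialgebraic choice applies. ∎

The second lemma selects the labelings that we will compare.

**Lemma 2.** *Let $r\ge1$, $m\ge2$, $k=\lceil2\log m\rceil+1$ and $s=16kr$. Suppose that a vector $\omega_{I,i}\in\mathbb R^r$ is given for every $i\in I\subset[s]$. Then there are an index $i$ and sets $I_1,\dots,I_m$ containing $i$ such that, for all $a\ne b$, we can write*

$$\omega_{I_b,i}=\sum_{j\in I_b\setminus I_a}\lambda_j\,\omega_{I_b,j}\qquad\text{with}\quad\sum_j|\lambda_j|\le r.$$

*Proof.* Say that $J$ *covers* $(I,i)$ if $\omega_{I,i}$ is a combination of the vectors $\omega_{I,j}$, $j\in(I\cap J)\setminus\{i\}$, with coefficients of $\ell_1$-norm at most $r$. This property is increasing in $J$ and does not depend on whether $i\in J$.

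For any $I$ and $J$, at most $r$ indices $i\in I\cap J$ are uncovered. To see this, choose among $\{\omega_{I,j}:j\in I\cap J\}$ a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis.

Let $J$ contain each index independently with probability $1/(2k)$, and let $q(I,i)$ be the probability that it fails to cover $(I,i)$. Taking expectations gives $\sum_{i\in I}q(I,i)\le2kr$. Call $(I,i)$ *good* if $q(I,i)\le1/2$. Each $I$ has at most $4kr$ indices that are not good.

The union of $k$ independent copies of $J$ contains each index independently with probability at most $1/2$. Thus a uniformly random subset of $[s]$ fails to cover a good pair with probability at most $2^{-k}$.

By averaging, there is an $i$ such that, for a uniform $I$,

$$\mathbb P[i\in I\text{ and }(I,i)\text{ is not good}]\le4kr/s=1/4.$$

So at least half of the sets $I\ni i$ make $(I,i)$ good. Draw $I_1,\dots,I_m$ independently and uniformly among these sets. For $a\ne b$, the complement of $I_a$ fails to cover $(I_b,i)$ with probability at most $2^{1-k}$. Since $m(m-1)2^{1-k}<1$, some draw has no failure. ∎

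We now combine the lemmas. Fix a list $\Phi$ of $R$ real polynomials in $(\theta,x)$ of degree at most $\delta$, and let $s$ be as in Theorem 1.

**Lemma 3.** *There are constants $c_1,c_2\ge2$, depending only on $N,d,\delta$, and nonempty sets $E(\theta,S)\subset\mathbb R$, defined for finite $S\subset\mathbb R^d$, with the following properties.*

*(a) The set $E(\theta,S)$ is increasing in $S$, contains $\phi(\theta,x)$ for all $\phi\in\Phi$ and $x\in S$, and has at most $c_2R^{s(d+1)}(|S|+1)^s$ elements. For each size of $S$, it depends semialgebraically on $\theta$, $S$ and $\Phi$.*

*(b) Call $I\subset T$ isolated in $T$ if there are $\theta\in\mathbb R^N$, $v\in\mathbb R$ and $\phi_x\in\Phi$ such that*

$$c_1|\phi_x(\theta,x)-v|<\mathrm{dist}\big(v,E(\theta,T\setminus I)\big)\qquad\text{for all }x\in I.\tag{3}$$

*For every finite $T\subset\mathbb R^d$, the isolated subsets of $T$ have VC dimension at most $s-1$.*

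*Proof.* *The landmarks.* Put $m=d+1$. A *template* consists of sets $I_1,\dots,I_m\subset[s]$ containing $1$, and polynomials $\phi_{b,j}\in\Phi$ for $b\in[m]$ and $j\in I_b$. There are at most $(R+1)^{sm}$ templates. Each defines polynomials in the variables $(\theta_1,\dots,\theta_m,x_1,\dots,x_s)$:

$$y_b=\phi_{b,1}(\theta_b,x_1),\qquad z_{b,j}=\phi_{b,j}(\theta_b,x_j)-y_b.$$

Given $\theta$ and $S$, consider each template, each $a\in[m]$, and each assignment of points of $S$ to the variables $x_j$ with $j\notin I_a$. Substitute these points, and substitute $\theta_a=\theta$. Apply Lemma 1 to $y_a$ and all the $z_{b,j}$, as polynomials in the remaining variables. One constant $c_0=c_0(N,d,\delta)$ serves for all these applications.

Let $E(\theta,S)$ be the union of the resulting sets, together with $0$ and the values $\phi(\theta,x)$ for $\phi\in\Phi$, $x\in S$. This proves (a). Set $c_1=5c_0(N+1)d$.

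*A shattered set.* By monotonicity, if $I$ is isolated in $T$ and $T'\subset T$, then $I\cap T'$ is isolated in $T'$. It therefore suffices to rule out a set $T=\{x_1,\dots,x_s\}$ all of whose subsets are isolated in $T$.

Identify $T$ with $[s]$. For each nonempty $I$, fix witnesses $\theta_I,v_I,\phi_{I,j}$, and let $\Delta_I>0$ be the right side of (3). Apply Lemma 2 with $r=N+1$ to

$$\omega_{I,j}=\big(\nabla_\theta\phi_{I,j}(\theta_I,x_j),\,1\big).$$

Relabel the points so that the index it returns is $1$. The sets $I_1,\dots,I_m$ and their witnesses form a template. Abbreviate the subscript $I_b$ to $b$, and evaluate everything at the actual point $(\theta_1,\dots,\theta_m,x_1,\dots,x_s)$. By (3),

$$|z_{b,j}|\le2\Delta_b/c_1,\qquad\mathrm{dist}\big(y_a,E(\theta_a,T\setminus I_a)\big)\ge\Delta_a/2.$$

For each $a$, Lemma 1 gives a direction $\xi^a$. Extend it by zero on the substituted variables, namely $\theta_a$ and the $x_j$ with $j\notin I_a$. It satisfies

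$$\partial_{\xi^a}y_a\ge\Delta_a/2,\qquad|\partial_{\xi^a}z_{b,j}|\le2c_0\Delta_b/c_1.\tag{4}$$

*A rank contradiction.* Let $\xi^a_{x_1}$ and $\xi^a_{\theta_b}$ be the corresponding blocks of $\xi^a$, and define

$$M_{ba}=\big\langle\nabla_x\phi_{b,1}(\theta_b,x_1),\ \xi^a_{x_1}\big\rangle/\Delta_b.$$

This $(d+1)\times(d+1)$ matrix has rank at most $d$. Since $\xi^a_{\theta_a}=0$, (4) gives $M_{aa}\ge1/2$.

For $a\ne b$ and $j\in I_b\setminus I_a$, the direction $\xi^a$ does not move $x_j$. Hence

$$\partial_{\xi^a}z_{b,j}=\big\langle\nabla_\theta\phi_{b,j}(\theta_b,x_j)-\nabla_\theta\phi_{b,1}(\theta_b,x_1),\ \xi^a_{\theta_b}\big\rangle-\Delta_bM_{ba}.$$

Multiply by the coefficients $\lambda_j$ of Lemma 2 and sum over $j$. The last coordinate of $\omega$ gives $\sum_j\lambda_j=1$, and the other coordinates show that the gradients in $\theta$ cancel. By (4),

$$|M_{ba}|=\frac1{\Delta_b}\Big|\sum_j\lambda_j\,\partial_{\xi^a}z_{b,j}\Big|\le\frac{2c_0(N+1)}{c_1}=\frac2{5d}.$$

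Thus $M$ is strictly diagonally dominant and has rank $d+1$, a contradiction. ∎

*Proof of Theorem 1.* *The learner.* Draw a standard Gaussian $u\in\mathbb R^p$, and let $\Phi$ consist of the inner products of $u$ with the pieces of $F$. Let $S_1,S_2$ be the sets of training points of the two classes, and let $x$ be the test point. If $x$ is a training point, return a label with which it appeared.

Otherwise, put $T=S_1\cup S_2\cup\{x\}$. Orient the one-inclusion graph of the isolated subsets of $T$ with out-degrees at most $s-1$, by a fixed rule depending only on this family and the lexicographic order on $T$. The candidates for the points of class 1 are $S_1$ and $S_1\cup\{x\}$.

- If both are isolated, choose the head of the edge between them.
- If exactly one is isolated, choose it.
- If neither is isolated, choose $S_1$.

Label $x$ accordingly. Isolation is a semialgebraic condition, so this learner is measurable.

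*Error when the true labeling is isolated.* Let $T_c$ be the set of points drawn from $P_c$, including the test point if it is one of them. Let $G$ be the event that $T_1\cap T_2=\emptyset$ and that $T_1$ is isolated in $T_1\cup T_2$.

Condition on $u$, the test label, and the two multisets of points. These determine $G$ and the orientation, and the test point is uniform among the $n+1$ samples of its class. On $G$, a mistake requires that the test point occurs only once and that it indexes an edge leaving the vertex $T_1$. Therefore

$$\mathbb P[\text{mistake and }G]\le\frac{s-1}{n+1}.\tag{5}$$

*The probability of $G$.* The theorem is trivial when $V(\mathcal D)+\alpha(\mathcal D)\ge1/2$, by taking $C\ge2$. Otherwise, fix $\theta$ whose expected CDNV $V$ satisfies $\gamma:=V+\alpha<1/2$. For now, draw $P_1,P_2$ independently, without conditioning on $P_1\ne P_2$.

Write $\mu_1$ and $\sigma_1^2$ for the mean and variance of $F_\theta$ under $P_1$. Put $v=\langle u,\mu_1\rangle$ and $\kappa=2(n+1)$. By Lemma 3(a), $G$ holds whenever

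$$\max_{x\in T_1}|\langle u,F_\theta(x)\rangle-v|\le\kappa\sigma_1\quad\text{and}\quad\mathrm{dist}(v,E(\theta,T_2))>c_1\kappa\sigma_1.\tag{6}$$

Given $P_1$, we have $\mathbb E_{u,x}\langle u,F_\theta(x)-\mu_1\rangle^2=\sigma_1^2$. So the first condition fails with probability at most $(n+1)/\kappa^2=1/(4(n+1))$.

For the second condition, let $P_1'$ be an independent copy of $P_1$, and define

$$\chi(u)=\mathbb P\big[\,|\langle u,\mu_1-\mu_1'\rangle|\le c_1\kappa(\sigma_1+\sigma_1')\ \big|\ u\,\big].$$

For every fixed $e\in\mathbb R$, the triangle inequality gives

$$\mathbb P\big[\,|v-e|\le c_1\kappa\sigma_1\ \big|\ u\,\big]^2\le\chi(u).$$

A standard Gaussian lies in $[-t,t]$ with probability at most $t$. Also,

$$\frac{\sigma_1+\sigma_1'}{\|\mu_1-\mu_1'\|}\le2\sqrt{V_{F_\theta}(P_1,P_1')}$$

almost surely on $\{P_1\ne P_1'\}$. Hence $\mathbb E\chi(u)\le\alpha+2c_1\kappa\sqrt V\le3c_1\kappa\sqrt\gamma$.

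Given $u$, the set $E(\theta,T_2)$ is independent of $P_1$. By a union bound over its elements and Jensen's inequality, the second condition in (6) fails with probability at most

$$c_2R^{s(d+1)}(n+2)^s\,(3c_1\kappa)^{1/2}\,\gamma^{1/4}.$$

Conditioning on $P_1\ne P_2$ at most doubles both failure probabilities. Add them to (5), and let $V$ approach $V(\mathcal D)$. ∎

### 4.2 Can the rate or the assumptions be improved?

The coefficient in Theorem 1 is exponential in the depth, and the first term has a factor $\log d$. Both features are necessary.

**Theorem 2.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $d,L\ge C_*$, $w\ge C_*d$, $3\le N\le d^2$ and $0\le\gamma\le1/2$. There is a ReLU network $f:\mathbb R^d\to\mathbb R^4$, with at most $L$ hidden layers of width at most $w$, and a $d\times d$ linear adaptor with $N$ trainable entries, such that for every $n\ge1$ and every learner,*

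$$\sup_{\mathcal D}\ \mathrm{Err}_n(\mathcal A,\mathcal D)\ge c_*\min\left\{1,\ \frac{N\log d}{n}\Big(1+\frac{L\log w}{\log(d/\gamma)}\Big)\right\}.$$

*The supremum can be restricted to either of the two families*

$$\{V(\mathcal D)=0,\ \alpha(\mathcal D)\le\gamma\}\qquad\text{or}\qquad\{V(\mathcal D)\le\gamma,\ \alpha(\mathcal D)=0\}.$$

*For $\gamma=0$, the last fraction in the bound is read as zero.*

At $\gamma=0$, this matches Theorem 1 up to an absolute constant. The two families show that exact collapse cannot compensate for having few classes, and that an unlimited supply of classes cannot compensate for inexact collapse. The instances belong to Case 1 of [1]: take the source classes to be the images of the target classes under the true adaptor.

*Proof.* We store many independent learning problems in the adaptor. Each hides a bit of the class among random bits, and uses one-time pads to prevent the class feature from revealing where that bit is.

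*Step 1: storage.* Let $h=\lfloor d/4\rfloor$. The true adaptor has the form $\mathrm{diag}(\Theta,\mathrm{Id})$ with $\Theta\in\mathbb R^{h\times h}$. Divide each column of $\Theta$ into $\lfloor h/3\rfloor$ consecutive triples. Make

$$N_0=\min\{\lfloor N/3\rfloor,\ h\lfloor h/3\rfloor\}=\Omega(N)$$

triples trainable, and choose the other trainable entries of the adaptor arbitrarily.

A *record* is a triple $(\iota,\pi_0,\pi_1)\in\{0,\dots,h-1\}\times\mathbb G^2$, where $\mathbb G$ is a subgroup of $\mathbb R/\mathbb Z$, represented in $[0,1)$. If $\gamma>0$, let $Q$ be the least power of two that is at least $d/\gamma$, and put

$$q=\lfloor\log w\rfloor-4,\qquad K=\Big\lfloor\frac{Lq}{4\log Q}\Big\rfloor.$$

- *Continuous version* ($\gamma=0$ or $K=0$). Take $\mathbb G=\mathbb R/\mathbb Z$. Each trainable triple stores one record.
- *Discrete version* ($\gamma>0$ and $K\ge1$). Take $\mathbb G=Q^{-1}\mathbb Z/\mathbb Z$. Each triple stores $K$ records. Its entries lie in $[0,1)$ and have $K$ digits in base $Q$. Their $\tau$-th digits are the integers $\iota,Q\pi_0,Q\pi_1$ of the $\tau$-th record.

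In both versions, the number $B$ of records satisfies

$$B=\Omega\Big(N\Big(1+\frac{L\log w}{\log(d/\gamma)}\Big)\Big).\tag{7}$$

The *address* of a record is $(\lambda e,\rho)$. Here $e\in\mathbb R^h$ is the unit vector of its column, and $\rho$ is the index of its triple within that column. The scale is $\lambda=1$ in the continuous version and $\lambda=Q^\tau$ in the discrete version. We add a record numbered $0$, with address $(0,1)$ and content $(0,0,0)$.

*Step 2: the backbone.* An input consists of an address and vectors $\beta\in\{0,1\}^h$, $y\in[0,1)^h$ and $\zeta\in\{0,1\}^3$, padded with zeros. This uses $3h+4\le d$ coordinates. The adaptor replaces $\lambda e$ by $\lambda\Theta e$. The backbone recovers the addressed record and outputs

$$\big(\beta_\iota+\mathrm{dist}(y_\iota-\pi_{\beta_\iota},\mathbb Z),\ \ Q^{-2}\zeta\big).\tag{8}$$

In the continuous version, the last three output coordinates are zero instead.

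To implement (8), we use the identity

$$z_\iota=\sum_a\big(z_a-M|\iota-a|\big)_+,$$

valid for an integer index $\iota$ and entries $0\le z_a\le M$. It takes two hidden layers of width $O(d)$. It selects the triple indexed by $\rho$, and later $\beta_\iota$, $y_\iota$ and $\pi_{\beta_\iota}$. The function $\mathrm{dist}(\cdot,\mathbb Z)$ has four linear pieces on $[-1,1]$. Carrying the other coordinates forward costs $O(d)$ units per layer.

In the discrete version, we must also extract the base-$Q$ units digit of three numbers. Each is a multiple of $Q^{-K}$ in $[0,Q^K)$, so it has $2K\log Q$ binary digits. We use bit extraction as in [6]. On this finite set, the leading $q$ bits are linear combinations of $2^q-1$ threshold functions, and each threshold is a difference of two ReLUs. One layer with $2^{q+1}+O(1)$ units can therefore remove $q$ bits and add those belonging to the desired digit to an accumulator.

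Treating the three numbers in parallel takes width $3w/8+O(d)$ and at most $\lceil2K\log Q/q\rceil\le L/2+1$ layers. For large $C_*$, the whole network fits the stated size.

*Step 3: the classes.* We draw a random instance. For $j\in[B]$, choose $\iota_j\in\{0,\dots,h-1\}$ and a table $\pi_{j,a,b}\in\mathbb G$, indexed by $0\le a<h$ and $b\in\{0,1\}$. All choices are independent and uniform. Record $j$ is $(\iota_j,\pi_{j,\iota_j,0},\pi_{j,\iota_j,1})$. For $j=0$, the index and the table are zero. Put

$$\eta=\min\Big\{1,\ \frac{B\log(h-1)}{4n}\Big\}.$$

A class is indexed by a uniform pair $(b,v)\in\{0,1\}\times(\mathbb G\cap[0,1/2))$. Its samples are generated as follows.

1. With probability $\eta$, choose $j$ uniformly in $[B]$. Otherwise set $j=0$. Use the address of record $j$.
2. Set $\beta_{\iota_j}=b$, and let the other $\beta_a$ be independent fair bits.
3. Set $y_a=\pi_{j,a,\beta_a}+v\,\mathbb I[a=\iota_j]$ modulo $1$, and set $\zeta=0$.

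The first coordinate of (8) is always $b+v$, which identifies the class. Thus $V=0$. Moreover, $\alpha=0$ in the continuous version and $\alpha=1/Q\le\gamma$ in the discrete version.

For the second family in the discrete version, give each class a further uniform parameter $\nu\in[1/3,2/3]^3$. Let $\zeta$ have independent Bernoulli coordinates with mean $\nu$. Now $\alpha=0$, and each feature variance is at most $Q^{-4}$.

If two classes have different $(b,v)$, their means are at least $1/Q$ apart and their CDNV is at most $Q^{-2}$. With probability $1/Q$ they have the same $(b,v)$, and their CDNV is at most $\|\nu_1-\nu_2\|^{-2}$. This function is integrable in three dimensions. Hence $V=O(1/Q)=O(\gamma/d)$, which is at most $\gamma$ for large $C_*$.

*Step 4: the error.* With probability at least $1/2$, the two classes have $b_1\ne b_2$. Condition on this event and reveal all parameters of both classes to the learner. Let $v(b)$ denote the value $v$ of the class whose bit is $b$. Reveal also the table

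$$\pi'_{j,a,b}=\pi_{j,a,b}+v(b)\,\mathbb I[a=\iota_j].$$

For $j\in[B]$, this table is uniform and independent of the indices $\iota_j$. Every sample satisfies $y_a=\pi'_{j,a,\beta_a}$, so $y$ carries no further information about these indices. Neither do the training values of $\zeta$. Given the training data, $\iota_j$ is therefore uniform on the set $W_j$ of coordinates $a$ for which $\beta_a$ equals the class bit in all training samples with address $j$.

The test address $j$ is nonzero with probability $\eta$. In that case, the expected number of training samples with this address is $2n\eta/B\le\frac12\log(h-1)$. With probability at least $1/2$, there are at most $\log(h-1)$ of them. Each of the $h-1$ wrong coordinates then belongs to $W_j$ independently, with probability at least $1/(h-1)$. So $|W_j|\ge2$ with conditional probability at least $1/2$.

Suppose first that $\zeta=0$. For any two distinct candidates $a,a'\in W_j$, the test vector $\beta$ is uniform under both, and the labels $\beta_a,\beta_{a'}$ disagree with probability $1/2$. The errors of any classifier under these two candidates sum to at least $1/2$. Averaging over pairs, its posterior error is at least $1/4$.

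When $\zeta$ is random, its law in either class is at least $8/27$ times the uniform law on $\{0,1\}^3$. The same argument applies on this common component.

The error, averaged over the instance, is thus at least

$$\frac12\cdot\eta\cdot\frac12\cdot\frac12\cdot\frac14\cdot\frac8{27}=\frac{\eta}{108}.$$

Together with (7), this proves the theorem. ∎

### 4.3 How much collapse is needed?

Let $d,N,w,L,\gamma$ be as in Theorem 2, and define

$$\mathcal M(\gamma)=\sup_F\ \inf_{\mathcal A}\ \sup_{\mathcal D:\ V(\mathcal D)+\alpha(\mathcal D)\le\gamma}\mathrm{Err}_n(\mathcal A,\mathcal D).$$

Here $F$ ranges over ReLU backbones with at most $L$ hidden layers of width at most $w$, preceded by a $d\times d$ linear adaptor with $N$ trainable entries.

**Corollary 3.** *There is $A=A(N,d,n)$, independent of $w$ and $L$, such that*

$$\mathcal M(\gamma)=\begin{cases}\Theta\big(\min\{1,\ N\log d/n\}\big)&\text{if }\gamma\le w^{-AL},\\[2pt]\Theta(1)&\text{if }\gamma\ge w^{-NL/n}.\end{cases}$$

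*The implied constants are absolute.*

*Proof.* By (1), the second term in Theorem 1 is at most $1/(n+1)$ when $\gamma\le w^{-AL}$ and $A$ is large enough. Theorem 2 gives the matching lower bound.

In the second case, $\log d$ and $\log(1/\gamma)$ are both at least $1$. Thus

$$\log(d/\gamma)\le2\log d\,\log(1/\gamma)\le\frac{2NL\log d\,\log w}{n},$$

and Theorem 2 gives $\mathcal M(\gamma)\ge c_*/2$. ∎

## 5 Conclusions

For binary tasks and piecewise polynomial models, the backbone-independent sample complexity anticipated in [1] holds when the class distribution is atomless and collapse is exact. It follows from the independence of the classes, even where uniform convergence fails. For linear adaptors and ReLU backbones, the optimal rate is $N\log d/n$, and it persists only while the CDNV and the collision probability are exponentially small in the depth.

The CDNV values measured in [1] lie between $0.37$ and $0.71$, far from this regime. At such values, Theorem 2 shows that a backbone-independent guarantee needs an assumption beyond collapse and class diversity.

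We have not determined the best exponent $A$, or the minimax error between the two regimes of Corollary 3. We also leave open whether an efficient learner attains Theorem 1, and whether the theorem extends to softmax attention or recomputed batch statistics.
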